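# Extrapolating the parameters of L/U parametric timed automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zone extrapolation merges the clock values that exceed a fixed constant. In parametric timed automata (PTAs) it meets two obstacles: a parameter may grow without bound, or approach a constant without reaching it. We show that in lower/upper-bound PTAs (L/U-PTAs) the parameters themselves can be extrapolated in both situations. Let each parameter tend to infinity or to a rational number, and order the parameters by speed. The answers to reachability and to Büchi acceptance no longer change once the slowest magnitude is at least $2^K$ and each further magnitude is at least the $K$-th power of the previous one, where $K$ is polynomial in the size of the input. These answers are computable in polynomial space. It follows that both properties are PSPACE-complete for L/U-PTAs under *any alternation of quantifiers* over the parameters. Here each parameter ranges over its own interval of rationals or integers, open or closed, with rational or infinite ends. The numbers of clocks and parameters are unrestricted.

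## 1 Introduction

Timed automata (TAs) [AD94] owe their decidability to the fact that large clock values need not be distinguished. Parametric timed automata (PTAs) [AHV93] allow unknown timing constants, and almost every question about them is undecidable. The best known exception is the class of L/U-PTAs [HRSV02], in which each parameter is used only as a lower bound or only as an upper bound on clocks. For this class one can decide whether *some* valuation reaches a location and, over suitable domains, whether *all* valuations do.

Design questions often need both quantifiers, since some constants belong to the designer and others to the environment. Is there a timeout that works for every latency? Does every positive safety margin tolerate some positive jitter? In such questions, each quantifier pushes its parameter to one end of its range. That end may be infinite or excluded, and the order of the limits matters.

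These two kinds of ends are the obstacles to parametric zone extrapolation identified by Arcile and André [AA22]. They propose a constant for unbounded parameters, and ask for a class of PTAs in which converging parameters can themselves be extrapolated. We show that, for L/U-PTAs and given rational or infinite limits, both kinds of parameters can be extrapolated together, in any order.

### 1.1 Related works

**Decision problems for L/U-PTAs.** Reachability emptiness is decidable [HRSV02]. Bozzelli and La Torre [BlT09] prove that emptiness and universality of Büchi acceptance are PSPACE-complete over integer parameters, using a bound beyond which parameter values are equivalent. Over rational parameters, reachability universality is decidable for unbounded and for closed bounded domains, and the existence of a valuation with an infinite run is PSPACE-complete [And19, ALR22]. To our knowledge, these works leave open both universality over open bounded domains and alternating quantifiers. Quantified parameters appear in [BR07], for one parametric clock in discrete time. Exact synthesis is impossible for L/U-PTAs in general [JLR15].

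**Extrapolation and robustness.** Parametric extrapolation is defined for bounded domains in [ALR15], and combined with the bound of [BlT09] in [AA22]. Robust verification [Pur00, DDMR08, BMR06, BMS11] studies one vanishing parameter that enlarges all guards. In our setting, any guard may stay exact, and several vanishing and unbounded parameters act in opposite directions.

**Boundedness.** Our proof follows the algebraic approach to distance automata of Leung and Simon [Leu91, Sim94], developed further in [Kir05, Col13a]. Boundedness techniques were applied to the sampling of TAs in [AKY10]. The closest idea to our main result is Colcombet's magnitude monadic logic [Col13b], which decides alternating quantification over cardinality bounds on finite words. We do not use that logic, whose complexity is non-elementary. For our bounds we use Jecker's Ramsey theorem [Jec21]. From Gimbert, Mascle and Totzke [GMT25] we borrow the idea of summarizing a long factor by its first and last idempotent blocks. The study of iterated difference constraints through walks goes back to [CJ98].

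### 1.2 Contributions

We prove the following, for reachability and Büchi acceptance in L/U-PTAs without diagonal guards.

1. The answer is constant on all valuations that approach given limits at polynomially separated speeds, and computing it is PSPACE-complete (Theorem 1).
2. Sentences with an arbitrary quantifier prefix over intervals are PSPACE-complete (Theorem 2). Special cases are universality over open bounded domains, and robust verification when only some guards are enlarged.
3. The trade-off between two opposed parameters is bounded, eventually impossible, or between two powers (Corollary 1). Exact synthesis of integer parameters of one polarity remains possible when the other parameters are quantified (Corollary 2).

The main new tool is an operation that accelerates a loop as far as its competing small quantities allow (Section 5.2).

**Outline.** Section 2 fixes notation and Section 3 states the theorems. Section 4 reduces them to a statement about register programs. Section 5 defines a finite abstraction of these programs, and Section 6 proves it correct. Section 7 gives further consequences, and Section 8 concludes.

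## 2 Preliminaries

### 2.1 Parametric timed automata

A *simple guard* has the form $\pm x\prec E$. Here $x$ is a clock, ${\prec}\in\{<,\le\}$, and $E$ is an affine function of the parameters with integer coefficients. A *guard* is a conjunction of simple guards. A PTA $\mathcal A$ has finitely many locations, one of them initial, each with a guard as invariant. Its edges carry a guard and a set of clocks to reset. A rational parameter valuation $v$ gives a TA $v(\mathcal A)$, with the usual dense-time semantics [AD94]. Numbers are written in binary.

A parameter is an *upper-bound* parameter if its coefficient in every $E$ is non-negative, and a *lower-bound* parameter if it is always non-positive. In an *L/U-PTA*, the parameters are partitioned into these two kinds. Increasing an upper-bound parameter, or decreasing a lower-bound one, can only add runs. We call this *monotonicity*.

For a set $T$ of locations, a *property* $\varphi$ is one of the following.

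- *Reachability*: some run visits $T$.
- *Büchi acceptance*: some run takes infinitely many edges into $T$.

Time divergence is not required. It can be imposed as usual, with one more non-parametric clock.

### 2.2 Difference constraints and finite monoids

Consider a finite directed graph with real edge lengths. A *solution* is a map $\nu$ from nodes to reals such that $\nu(y)-\nu(x)$ is at most the length of each edge $x\to y$. We use the following standard fact.

**(D)** Suppose no simple cycle has negative length. An assignment of some nodes extends to a solution iff $\nu(y)-\nu(x)$ is at most the length of every simple path from $x$ to $y$, for all assigned $x,y$.

In a finite monoid $S$, write $a\le_J b$ if $a\in SbS$. Two standard facts hold for idempotents $e,f$ [Pin].

**(M1)** If $f=efe$ and $f\ne e$, then $f<_J e$.

**(M2)** If $e$ and $f$ are $J$-equivalent, then $e=ab$ and $f=ba$ for some $a\in eSf$ and $b\in fSe$.

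The *regular length* of $S$ is the largest size of a strict $J$-chain of idempotents. It is also the largest number of distinct idempotents $e_1,e_2,\dots$ with $e_ie_j=e_{\max(i,j)}$ [Jec21, Appendix B].

**Lemma 1 ([Jec21, Theorems 1 and 2]).** *If $S$ has regular length at most $L$, every word over $S$ of length $(n|S|^4)^L$ contains $n$ consecutive non-empty factors with the same idempotent product. The monoid of $n\times n$ Boolean matrices has regular length $(n^2+n+2)/2$.*

## 3 Parameter extrapolation

We first show why a single constant for each parameter is not enough.

**Example 1.** Take clocks $x,y,w$, upper-bound parameters $p,q$, initial location $\ell_0$, and the following edges.

| edge | guard | reset |
|---|---|---|
| $\ell_0\to\ell_1$ | $x=1$ | $x$ |
| $\ell_1\to\ell_0$ | $y\le 1+q$ | $y$ |
| $\ell_0\to\ell_2$ | $x\ge1\wedge y=0\wedge w\le p$ | none |

Let $q>0$. After $i$ loops, the zone in $\ell_0$ is $0\le x-y\le\min(iq,1+q)\wedge w=x+i$. So $\ell_2$ is reachable iff $p\ge\lceil 1/q\rceil+1$. Reachability holds under the prefix $\forall q\in(0,1]\ \exists p$, and fails under $\exists p\ \forall q\in(0,1]$.

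For this model, the extrapolation constant $M$ that [AA22, Section 4] assigns to $w$ does not depend on the lower bound of $q$. Take the domain $q\in[1/n,1]$ with $n>M$. The extrapolated zones repeat after $n+1$ loops, and the result contains $(p,q)=(M+1,1/n)$, which is not a solution. The soundness statements of that section thus need a further hypothesis when there are several parameters.

We therefore let the threshold of a parameter depend on the slower parameters.

**Definition 1 (Limit).** A *limit* for an L/U-PTA partitions the parameters into *levels* $1,\dots,k$, and gives each parameter $p$ one of the functions
$$f_p(n)=c+1/n,\qquad c-1/n,\qquad n,\qquad -n\qquad(c\in\mathbb Q).$$
The parameter $p$ is *relaxing* if it is upper-bound with $f_p$ increasing, or lower-bound with $f_p$ decreasing. Otherwise it is *tightening*. The parameters of one level must be all relaxing or all tightening.

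The last condition always holds if each parameter has its own level. A vector $N=(N_1,\dots,N_k)$ of positive integers, called *magnitudes*, defines the valuation $v_N(p)=f_p(N_i)$, where $i$ is the level of $p$.

**Definition 2 (Separation).** Put $N_0=2$. The vector $N$ is *$K$-separated* if $N_i\ge N_{i-1}^K$ for $1\le i\le k$.

**Theorem 1.** *Given an L/U-PTA $\mathcal A$, a property $\varphi$ and a limit, one can compute an integer $K$, bounded by a polynomial in the size of the input, such that $v_N(\mathcal A)\models\varphi$ has the same truth value for all $K$-separated $N$. Deciding this value is PSPACE-complete.*

For a fixed number of levels, one may take $N_i=2^{K^i}$ and check a single TA of polynomial size. In general these numbers have exponentially many digits, and our algorithm does not construct them.

The next theorem also allows bounded integer parameters that are used without restriction. It thus covers the classes bPTA+L and bPTA+U of [AA22] when their bounded parameters are integers.

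**Theorem 2.** *Let $\mathcal A$ be a PTA with parameters $p_1,\dots,p_n$. Let each $I_j$ be a non-empty interval of $\mathbb Q$ or of $\mathbb Z$, with rational or infinite ends. Assume that each $p_j$ is a lower-bound or an upper-bound parameter, unless $I_j$ is a bounded interval of $\mathbb Z$. Given these data, a property $\varphi$ and quantifiers $Q_j\in\{\exists,\forall\}$, deciding*
$$Q_1\,v(p_1)\in I_1\ \cdots\ Q_n\,v(p_n)\in I_n:\quad v(\mathcal A)\models\varphi$$
*is PSPACE-complete.*

*Proof, assuming Theorem 1.* Hardness holds without parameters [AD94].

Call a parameter *finite* if its range is a bounded interval of $\mathbb Z$. Let $p_j$ be any other parameter. The formula after its quantifier is monotone in $p_j$. Select the end of $I_j$ that adds runs if $Q_j=\exists$, and the other end if $Q_j=\forall$. If this end belongs to $I_j$, substitute it for $p_j$ and rescale the constants to integers. Otherwise give $p_j$ its own level, in quantifier order, and the function $f_{p_j}$ that approaches this end from inside $I_j$.

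Fix the values of the earlier parameters. By monotonicity, quantifying $p_j$ is equivalent to substituting $f_{p_j}(m)$, for every sufficiently large $m$. Choose $N_1,N_2,\dots$ in turn. Take each large enough for this equivalence under all values of the finite parameters, and large enough for separation.

The sentence is now equivalent to one that quantifies only the finite parameters, the others being set by $v_N$. Evaluate it by a depth-first search over their values. At each leaf, apply the algorithm of Theorem 1, which does not need $N$. This takes polynomial space. ∎

## 4 From L/U-PTAs to difference programs

Fix levels $1,\dots,k$, each with a sign $\sigma_i\in\{+1,-1\}$.

**Definition 3 (Difference program).** A *difference program* has a finite set $Q$ of control states, two distinct states $q_0,q_f$, and a set $R$ of $d$ registers that includes $\mathsf{lo}$ and $\mathsf{hi}$. Each transition between control states carries a conjunction of constraints
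$$y-x\le0\qquad\text{or}\qquad y-x\le\sigma_i/N_i\qquad(x,y\in R\cup R'),$$
where primes denote new values. Every transition includes the *frame constraints*: $\mathsf{lo}'=\mathsf{lo}$, $\mathsf{hi}'=\mathsf{hi}$, and, for all $u\in R$, $\mathsf{lo}\le u\le\mathsf{hi}$ and $\mathsf{lo}'\le u'\le\mathsf{hi}'$. The program *accepts* $N$ if it has an execution from $q_0$ to $q_f$, with real register values, in which $\mathsf{lo}=0$ and $\mathsf{hi}=1$.

**Proposition 1.** *There is a fixed polynomial $K$ in $d$, $k$ and $\log|Q|$ such that a difference program accepts either all $K$-separated vectors or none. Given a membership test for the set of transitions, one can decide which in space polynomial in $d$, $k$ and $\log|Q|$.*

Sections 5 and 6 prove this proposition.

*Proof of Theorem 1, assuming Proposition 1.* Hardness again follows from [AD94]. Put $\sigma_i=+1$ on tightening levels and $\sigma_i=-1$ on relaxing levels. Say that a statement $X(N)$ *settles* if it is constant on $K$-separated vectors, for some polynomial $K$.

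For an integer $\Gamma\ge2$ of polynomial bit size, define $N^+$ by replacing $N_i$ with $\Gamma N_i$ on relaxing levels and with $\lfloor N_i/\Gamma\rfloor$ on tightening levels. Define $N^-$ in the opposite way. If $N$ is $K'$-separated with $K'\ge K+(K+1)\log_2(2\Gamma)$, then $N^+$ and $N^-$ are $K$-separated. Hence, if $Y$ settles and
$$Y(N^-)\Rightarrow X(N)\Rightarrow Y(N^+)\tag{1}$$
for all sufficiently separated $N$, then $X$ settles to the same value. We transform the problem in three steps.

*Step 1: keep the dominant terms.* Rescale time so that all finite limits $c$ become integers. Under $v_N$, a simple guard reads
$$\pm x\prec z+\sum_i a_iN_i+\sum_i b_i/N_i,$$
with integers $z,a_i,b_i$. Definition 1 gives $\sigma_ia_i\le0\le\sigma_ib_i$. Let $A\ge1$ bound the sum of their absolute values in every guard. With a polynomial separation exponent, we may assume $N_i\ge2AN_{i-1}$.

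If some $a_i$ is non-zero, take the largest such $i$. The right-hand side then has sign $-\sigma_i$ and absolute value in $[N_i/2,\,2AN_i]$. Otherwise, if some $b_i$ is non-zero, take the least such $i$. The right-hand side minus $z$ then has sign $\sigma_i$ and absolute value in $[1/(2N_i),\,2A/N_i]$.

By (1) with $\Gamma=4A$, we may assume that each simple guard is true, false, or of one of the forms
$$\pm x\prec z,\qquad \pm x\le z+\sigma_i/N_i,\qquad x\le N_i\ \ (\sigma_i=-1),\qquad x\ge N_i\ \ (\sigma_i=+1).$$

*Step 2: remove Büchi acceptance and strict guards.* For Büchi acceptance, add a tightening level $k+1$, and ask for a finite run with at least $N_{k+1}$ edges into $T$. For fixed $N_1,\dots,N_k$, this is equivalent to $\varphi$ once $N_{k+1}$ exceeds the size of the region graph.

For either property, next add a last, relaxing level with magnitude $N_*$. Replace $\pm x<z$ by $\pm x\le z-1/N_*$. A finite run makes finitely many strict comparisons, so the answer is unchanged when $N_*$ is large enough. The new magnitudes can be chosen to preserve separation. It therefore suffices that the new statement settles.

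*Step 3: encode the clocks.* A register $\tau$ holds the time since the last *tick*, and ticks occur once per time unit. A delay is a sequence of steps $\tau'\ge\tau$ and ticks $\tau=\mathsf{hi}\wedge\tau'=\mathsf{lo}$. Resetting $x$ copies $\tau$ to a register $\tau_x$. A first transition sets all registers but $\mathsf{hi}$ to $\mathsf{lo}$, and registers not mentioned keep their values.

If $n_x$ ticks have occurred since the last reset of $x$, then $x=n_x+\tau-\tau_x$. The control state stores the location and each $n_x$, truncated at $\max|z|+2$.

A guard $\pm x\le z+s$, with $s=0$ or $s=\sigma_i/N_i$, becomes $u-v\le h+s$. Here $\{u,v\}=\{\tau,\tau_x\}$ and $h=z\mp n_x$. The program tests it as follows.

| $h$ | test |
|---|---|
| $\ge2$ | true |
| $1$ | $u-\mathsf{hi}\le s$ or $\mathsf{lo}-v\le s$ |
| $0$ | $u-v\le s$ |
| $-1$ | $u-\mathsf{lo}\le s$ and $\mathsf{hi}-v\le s$ |
| $\le-2$ | false |

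As $u,v\in[0,1]$, these tests are exact up to a factor $2$ in $s$. The disjunction uses two transitions.

For the two remaining forms, use one register $u_{x,i}$ per clock and level, set to $0$ at each reset of $x$.

- If $\sigma_i=+1$, each tick requires $u'_{x,i}\le u_{x,i}+1/N_i$. The guard $x\ge N_i$ is tested by $u_{x,i}=\mathsf{hi}$.
- If $\sigma_i=-1$, each tick either requires $u'_{x,i}\ge u_{x,i}+1/N_i$, or raises a flag that lasts until the next reset of $x$. The guard $x\le N_i$ is tested by the absence of this flag.

These tests imply $n_x\ge N_i$ and $n_x\le N_i$ respectively. Conversely, adding exactly $1/N_i$ whenever possible passes every test at which the corresponding inequality holds. Since $|x-n_x|\le1$, they too are exact up to a factor $2$.

Edges into $T$ are counted like the ticks in the first case. Invariants are convex, so they are tested on entering and on leaving a location. The program moves to $q_f$ when the required run has been simulated.

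Its acceptance satisfies (1) with $\Gamma=2$. The numbers $d$ and $\log|Q|$ are polynomial, and its transitions can be recognized in polynomial space. Proposition 1 applies. ∎

## 5 A finite abstraction of paths

Fix a difference program. Nothing in this section depends on $N$.

### 5.1 Weights and boxes

The set of *weights* is $W=\{0,[1],\dots,[k],\infty\}$, where $[i]$ stands for $\sigma_i/N_i$. We order $W$ as these numbers are ordered when $N_1<\dots<N_k$. The *level* of $[i]$ is $i$, that of $0$ is $k+1$, and that of $\infty$ is $0$.

Let $s\oplus s'$ be the argument of smaller level, that is, the dominant term. It is well defined because each level has only one sign. The operation is associative and commutative, with neutral element $0$. It is also monotone: the map $s\mapsto s\oplus s'$ collapses an interval of $W$ containing $s'$ to $s'$, and fixes everything else.

The weight of a walk, or of a multiset of edges, is the $\oplus$-sum of its edge weights. A negative closed walk contains a negative simple cycle. If there is none, least weights are attained by simple paths.

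A *tile* is a triple $(q,a,q')$, where $q,q'\in Q$ and $a:(R\cup R')^2\to W$ satisfies $a(x,y)\le0$ for each frame constraint $y-x\le0$. We read $a(x,y)$ as a bound on $y-x$, and usually omit $q$ and $q'$. Transitions are tiles. A *box* is a tile such that
$$a(x,x)=0,\qquad a(x,z)\le a(x,y)\oplus a(y,z).$$

A non-empty word $\xi=a_1\cdots a_m$ of tiles has a graph $G(\xi)$ with nodes $R\times\{0,\dots,m\}$. Each entry $a_n(x,y)\neq\infty$ gives an edge $x\to y$, with $R$ placed in column $n-1$ and $R'$ in column $n$. Columns $0$ and $m$ form the *boundary*. The other columns are *inner*.

Put $\pi(\xi)=\bot$ if consecutive control states do not match, or if $G(\xi)$ has a negative closed walk. Otherwise $\pi(\xi)$ is the box of least weights between boundary nodes, from the first control state of $\xi$ to the last.

Cutting walks at the boundary of a factor gives the following *contraction principle*. If a factor $\zeta$ has $\pi(\zeta)\ne\bot$, replacing it by $\pi(\zeta)$ preserves the existence of negative closed walks and the least weights between the remaining nodes.

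So $a\cdot b=\pi(ab)$ is associative. It is also monotone for the entrywise order. Let $S$ be the monoid consisting of the boxes, the zero $\bot$, and an added identity. Then $\log|S|$ is polynomial in $d$, $k$ and $\log|Q|$.

**Lemma 2.** *The regular length of $S$ is at most a polynomial $L$ in $d$ and $k$.*

*Proof.* Up to adding $2$, it suffices to bound a chain of distinct boxes with $e_ie_j=e_{\max(i,j)}$. They all have the same control states. Split each matrix into four $d\times d$ blocks $e^{ll},e^{lr},e^{rl},e^{rr}$, according to the sides of the source and target.

Since $e_{i+1}=e_ie_{i+1}=e_{i+1}e_i$, the blocks $e^{ll}$ and $e^{rr}$ can only decrease along the chain. They change at most $2d^2(k+1)$ times.

Consider a stretch where they are constant, with first element $f$. Let $D$ be the matrix of least walk weights for the matrix $\min(f^{ll},f^{rr})$. In $G(ab)$, consecutive edges from the same box can be merged. Hence, for $a,b$ in the stretch,
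$$(ab)^{lr}=a^{lr}Db^{lr},\qquad (ab)^{rl}=b^{rl}Da^{rl},$$
with matrix products over $(W,\min,\oplus)$. The chain is commutative, so $e\mapsto\operatorname{diag}(e^{lr}D,\,e^{rl}D)$ is multiplicative on the stretch. It is injective because $e^{lr}=e^{lr}Df^{lr}$ and $e^{rl}=e^{rl}Df^{rl}$.

Finally, send a matrix $M$ over $W$ to the relation
$$\{((u,s),(v,s')):\ s,s'\ne\infty,\ s\oplus M(u,v)\le s'\}.$$
This map is multiplicative, and it is injective (take $s=0$). The stretch thus embeds into the Boolean matrices of dimension $2d(k+1)$, and Lemma 1 bounds its size. ∎

The *rank* of $a\in S$ is the largest $r$ for which there are idempotents $e_1>_J\dots>_Je_r\ge_J a$. The rank of a product is at least that of each factor. If $e$ is idempotent and $e<_J a$, then $e$ has larger rank than $a$. In particular, boxes have ranks between $1$ and $L-1$.

### 5.2 Stabilization

Let $e$ be an idempotent box, and let $\operatorname{dist}$ denote least weight in $G(eee)$. The *loop weights* of $e$ are
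$$F(u)=\operatorname{dist}((u,1),(u,2)),\qquad B(u)=\operatorname{dist}((u,2),(u,1))\qquad(u\in R).$$
By contraction, these are also the least weights between $(u,n)$ and $(u,n')$ in $G(e^m)$, for any inner columns $n<n'$.

Let $j(e)$ be the least level of a negative loop weight, or $k+1$ if there is none. Relative to $e$, a weight or an edge is *light* if its level is at least $j(e)$, and *heavy* otherwise. A walk has light weight iff all its edges are light. No loop weight is both heavy and negative.

The intuition is as follows. A negative loop of level $j$ forces a register to move by about $1/N_j$ at each iteration, so $e$ can be repeated only about $N_j$ times. This is enough to accumulate a heavy positive quantity into a large one, but not a light positive quantity.

**Definition 4 (Stabilization).** The tile $e^\sharp$ has the control states of $e$. If $x,y$ are on the same side, then $e^\sharp(x,y)=e(x,y)$. If $x$ is on the left and $y$ on the right, then
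$$e^\sharp(x,y)=\min_{u:\ F(u)\text{ light}}\ \operatorname{dist}(x,(u,1))\oplus F(u)\oplus\operatorname{dist}((u,2),y).$$
The right-to-left entries are defined symmetrically, using $B$.

**Example 2.** Let $e$ be the idempotent power of a loop with constraints $u'\le u+\varepsilon$ and $v'\ge v+\delta$. If $\varepsilon$ dominates $\delta$, then $F(u)$ is heavy and $e^\sharp(u,u')=\infty$. If $\delta$ dominates $\varepsilon$, then $F(u)$ is light and the bound on $u'-u$ survives.

**Lemma 3.** *Let $C\ge6d$ and $m\ge(C+1)d+2$. For boundary nodes $x,y$ of $G(e^m)$, the entry $e^\sharp(x,y)$ is the least weight of a walk from $x$ to $y$ with at most $C$ heavy edges, or $\infty$ if there is no such walk.*

*Proof.* If $x,y$ are on the same side, one edge attains the least weight $e(x,y)$ whenever it is finite. By symmetry, assume that $x$ is on the left and $y$ on the right.

Suppose $e^\sharp(x,y)$ is finite and attained at $u$. By contraction, its first term is attained by a simple path from $x$ to $(u,1)$ within the first two copies of $e$. Its last term is attained by a simple path from $(u,m-1)$ to $y$ within the last two copies. Each path has fewer than $3d$ edges. Join them by a walk of weight $F(u)$, which has no heavy edge.

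Conversely, take a walk with at most $C$ heavy edges. Its first visits to columns $1,\dots,m-1$ delimit at least $(C+1)d$ subwalks. Some $d$ consecutive ones have no heavy edge, and two of their $d+1$ endpoints share a register $u$. So the walk contains a light subwalk from $(u,n)$ to $(u,n')$, with $n<n'$ inner.

Now $F(u)$ is at most a light weight, and it is not both heavy and negative. Hence it is light. By contraction, the whole walk has weight at least the term for $u$ in Definition 4. ∎

**Lemma 4.** *The tile $e^\sharp$ is an idempotent box with $e\le e^\sharp$ entrywise and $ee^\sharp=e^\sharp e=e^\sharp$. If $e^\sharp\ne e$, its rank is larger than that of $e$.*

*Proof.* Apply Lemma 3 with $m$ large. It gives $e\le e^\sharp$ directly, and the triangle inequality by concatenating walks. The frame bounds within one side are those of $e$. The other frame bounds are witnessed by edges of weight $0$. So $e^\sharp$ is a box, and the products in the statement differ from $\bot$.

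Take a simple path between boundary nodes of $G(e\,e^\sharp)$. Expand each edge of $e^\sharp$ into a walk of $G(e^m)$ with at most $6d$ heavy edges. This gives a walk of the same weight in $G(e^{m+1})$, with at most $18d^2$ heavy edges. Hence $ee^\sharp\ge e^\sharp$.

Conversely, take a walk in $G(e^{m+1})$ that attains an entry of $e^\sharp$ with at most $6d$ heavy edges. Cut it into edges of the first copy and subwalks in the last $m$ copies. Each subwalk weighs at least the corresponding entry of $e^\sharp$. Hence $ee^\sharp\le e^\sharp$.

The same argument applies to $e^\sharp e$ and, using $e^{2m}$, to $e^\sharp e^\sharp$. The last claim follows from (M1). ∎

**Lemma 5.** *If idempotent boxes $e,f$ are $J$-equivalent, then $j(e)=j(f)$.*

*Proof.* Write $e=ab$ and $f=ba$ by (M2). Consider the graph of the two-way infinite word $\cdots abab\cdots$, in which even columns separate copies of $e$ and odd columns separate copies of $f$.

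A negative forward loop weight $[j]$ of $e$ gives a walk of weight $[j]$ from some $(u,0)$ to $(u,2)$. This walk visits a node $(v,1)$. Split it there as $\gamma_1\gamma_2$. Then $\gamma_2$, followed by $\gamma_1$ shifted by two columns, leads from $(v,1)$ to $(v,3)$ with weight $[j]$. So $f$ has a loop weight at most $[j]$.

Backward loops are treated alike. Thus $j(f)\le j(e)$, and we conclude by symmetry. ∎

### 5.3 The abstraction

Let $\mathcal Z_0$ be the set of products of the elements $\pi(g)$, for transitions $g$. Let $\mathcal Z_{h+1}$ be the set of products of elements of $\mathcal Z_h$ and stabilizations of idempotent boxes of $\mathcal Z_h$. All products are non-empty. Put $\mathcal Z=\bigcup_h\mathcal Z_h$. A *witness* is a box $a\in\mathcal Z$ from $q_0$ to $q_f$ with $a(\mathsf{lo},\mathsf{hi})=\infty$.

**Lemma 6.** *We have $\mathcal Z=\mathcal Z_L$, and the existence of a witness is decidable within the space bound of Proposition 1.*

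*Proof.* Put $\mathcal Z_{-1}=\emptyset$. We show by induction that the elements of $\mathcal Z_h\setminus\mathcal Z_{h-1}$ have rank greater than $h$. This is clear for $h=0$. A new element of $\mathcal Z_{h+1}$ has a factor $e^\sharp\notin\mathcal Z_h$ with $e\in\mathcal Z_h$. Then $e\notin\mathcal Z_{h-1}$ and $e^\sharp\ne e$, so Lemma 4 gives the induction step. Ranks are at most $L$, hence $\mathcal Z=\mathcal Z_L$.

An element of $\mathcal Z_h$ is a product of at most $|S|$ of its generators. To test whether $a$ is a product of at most $2^i$ generators, recurse on $i-1$, trying $a$ itself and all factorizations $a=bb'$. To test whether $a$ is a generator, enumerate $S$ and recurse on $h-1$, or enumerate the transitions if $h=0$.

The recursion depth is $O(L\log|S|)$, and each call stores a constant number of boxes. Products and stabilizations are computed in graphs with at most $4d$ nodes. ∎

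## 6 Correctness of the abstraction

**Proposition 2.** *For the polynomial $K$ defined below and every $K$-separated $N$, we have:*

1. *Soundness: if there is a witness, the program accepts $N$.*
2. *Completeness: if the program accepts $N$, there is a witness.*

With Lemma 6, this proves Proposition 1. Each operation on boxes will be exact up to a small change of the magnitudes, so we first set up a scale of such changes.

### 6.1 Scales

Choose an integer $\kappa$, polynomial in $d$, $k$ and $\log|Q|$, such that
$$n^\kappa\ \ge\ 16\,d^3\,|S|\,(3n^2|S|^4)^{2L}\qquad\text{for all }n\ge2.\tag{2}$$
Put $\rho=(2|S|^4)^L$, $H=4L+4$ and $K=4\kappa H$. Fix a $K$-separated $N$. For integers $t$ with $|t|\le H$, define
$$\Lambda_i=N_{i-1}^\kappa,\qquad \beta_i^t=\Lambda_i^{\sigma_it}/N_i,\qquad \beta_0^t=1.$$
All indices $t$ used below lie in this range. We write $\beta_i$ when $t$ is clear.

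Since $\Lambda_i^H\le N_i^{1/4}$, we have $\Lambda_i\beta_i\le N_{i-1}^{\kappa-3\kappa H}\le N_{i-1}^{-4}$. Therefore
$$1/\beta_i\le N_i^2\quad(0\le i\le k),\qquad \Lambda_i\beta_i\le\beta_{i-1}/4\quad(1\le i\le k).\tag{3}$$

Put $\operatorname{val}_t([i])=\sigma_i\beta_i^t$, $\operatorname{val}_t(0)=0$ and $\operatorname{val}_t(\infty)=\infty$. This is non-decreasing in the weight and in $t$, and it is always at least $-1/4$. The *$t$-length* of a multiset of edges is the ordinary sum of these values.

For a word $\xi$ of tiles, consider the solutions of $G(\xi)$ under $t$-lengths with $\mathsf{lo}=0$ and $\mathsf{hi}=1$. By the frame constraints, they take values in $[0,1]$. Let $\langle\xi\rangle_t$ be the relation they induce between the first and last columns. It is empty if control states do not match, and we put $\langle\bot\rangle_t=\emptyset$. We call $\xi$ *$t$-feasible* if $\langle\xi\rangle_t\ne\emptyset$.

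These relations grow with $t$, and concatenation corresponds to composition. The program accepts $N$ iff some path from $q_0$ to $q_f$ is $0$-feasible.

**Lemma 7.** *Consider a finite multiset of edges of weight $s$.*

*(a) If it has at most $\Lambda_l/2$ edges of each level $l$ with $\sigma_l=+1$, its $t$-length is at most $\operatorname{val}_{t+1}(s)$. If moreover $s=[i]$ is negative, its $t$-length is at most $-\beta_i/2$.*

*(b) If it has at most $\Lambda_l/2$ edges of each level $l$ with $\sigma_l=-1$, its $t$-length is at least $\operatorname{val}_{t-1}(s)$. If moreover $s=[i]$ is positive, its $t$-length is at least $\beta_i/2$.*

*Proof.* We prove (a); part (b) is symmetric. If $s=0$, all edges have weight $0$. If $s=[i]$, there is an edge of level $i$ and none of smaller level. By (3), the positive edges of larger levels contribute at most $\sum_{l>i}\beta_{l-1}/8\le\beta_i/2$. The total is thus at most $\Lambda_i\beta_i$ if $\sigma_i=+1$, and at most $-\beta_i/2\le-\beta_i/\Lambda_i$ if $\sigma_i=-1$. ∎

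Call a word *short* if it has at most $4|S|\rho^2$ letters.

**Lemma 8.** *For a short word $\xi$ of tiles,*
$$\langle\pi(\xi)\rangle_{t-1}\subseteq\langle\xi\rangle_t\subseteq\langle\pi(\xi)\rangle_{t+1}.$$
*Moreover, a box $a$ is $t$-feasible iff $a(\mathsf{lo},\mathsf{hi})=\infty$.*

*Proof.* We may assume that control states match. By (2), the graph $G(\xi)$ has at most $\Lambda_1/2$ nodes. So both parts of Lemma 7 apply to all its simple paths and cycles.

A simple cycle of negative weight has negative length, and then all three relations are empty. Otherwise, each finite entry of $\pi(\xi)$ is the weight of a simple path, and part (a) gives the second inclusion. By part (b), simple cycles have non-negative length, and each simple path between boundary nodes $x,y$ has length at least $\operatorname{val}_{t-1}(\pi(\xi)(x,y))$. Fact (D) gives the first inclusion.

A finite entry $a(\mathsf{lo},\mathsf{hi})$ bounds $\mathsf{hi}-\mathsf{lo}$ by a number below $1$, so $a$ is infeasible. If the entry is $\infty$, there is no path from $\mathsf{lo}$ to $\mathsf{hi}$. Simple cycles have non-negative length, and simple paths from $\mathsf{hi}$ to $\mathsf{lo}$ have length at least $-1/4$. By (D), the assignment $\mathsf{lo}=0$, $\mathsf{hi}=1$ extends to a solution. ∎

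### 6.2 Soundness

**Lemma 9.** *For each idempotent box $e$, there is $m\geq1$ such that the word $e^m$ satisfies $\langle e^\sharp\rangle_{t-1}\subseteq\langle e^m\rangle_t$.*

*Proof.* Let $j=j(e)$, $C=4dN_{j-1}^2$ and $m=(C+1)d+2$. Let $\gamma$ be a simple path or cycle in $G(e^m)$, of weight $s$. By (2), it has at most $(m+1)d\le N_{j-1}^\kappa/2$ edges.

Ignore the columns, and repeatedly extract from $\gamma$ a shortest segment that starts and ends at the same register. This partitions its edges into *rounds* of at most $d$ edges each, and a remainder of fewer than $d$ edges.

After shifting its edges, a round becomes a walk between two inner nodes with the same register $u$, in the graph of a sufficiently long power of $e$. Its weight is thus at least one of $0$, $F(u)$ and $B(u)$. So a heavy round has positive weight. By Lemma 7(b), its length is at least $\beta_{j-1}/2$.

Let $h$ be the number of heavy rounds. Delete all of them, except one of least level if $h\ge1$. The remaining multiset still has weight $s$. It has at most $2d$ heavy edges, and at most $N_{j-1}^\kappa/2$ edges of each level $l\ge j$. Lemma 7(b) applies to it, so
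$$\operatorname{length}(\gamma)\ \ge\ \operatorname{val}_{t-1}(s)+\max(h-1,0)\,\beta_{j-1}/2.\tag{4}$$
In particular, simple cycles have non-negative length.

Suppose $\gamma$ joins boundary nodes $x,y$ and has length less than $1$. By (3) and (4), $h<1+\frac52N_{j-1}^2\le3N_{j-1}^2$. So $\gamma$ has at most $d(h+1)\le C$ heavy edges, and Lemma 3 gives $s\ge e^\sharp(x,y)$.

Every simple path from $x$ to $y$ therefore has length at least $\min(1,\operatorname{val}_{t-1}(e^\sharp(x,y)))$. Differences of register values are at most $1$, so (D) gives the inclusion. ∎

*Proof of Proposition 2, soundness.* We show by induction on $h$ that each box $a\in\mathcal Z_h$ has a program path $w$, with the same end states, such that
$$\langle a\rangle_{-2h-2}\subseteq\langle w\rangle_0.$$

First consider the generators of $\mathcal Z_h$, for which we obtain the index $-2h-1$. For $h=0$, this is Lemma 8. For $h>0$, elements of $\mathcal Z_{h-1}$ are covered by the induction hypothesis. If $e\in\mathcal Z_{h-1}$ is an idempotent box with path $w$, Lemma 9 gives
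$$\langle e^\sharp\rangle_{-2h-1}\subseteq\langle e^m\rangle_{-2h}\subseteq\langle w^m\rangle_0.$$
A box of $\mathcal Z_h$ is a product of at most $|S|$ generators, so Lemma 8 completes the induction.

A witness belongs to $\mathcal Z_L$, and is $(-2L-2)$-feasible by Lemma 8. Its path is therefore $0$-feasible. ∎

### 6.3 Completeness

A non-empty word $\xi$ of boxes is *$r$-smooth* if $\pi(\xi)\ne\bot$ and every idempotent $e$ that is the product of a non-empty factor of $\xi$ has rank $r$ and satisfies $e^\sharp=e$. We show that feasible smooth words behave like short words, whatever their length.

A *sandwich* for an idempotent $e$ is a word $w_1\,w\,w_4$, where $w$ has a prefix $w_2$ and a suffix $w_3$, such that
$$\pi(w)=\pi(w_1)=\dots=\pi(w_4)=e,\qquad |w_1w_2|\le\rho,\qquad |w_3w_4|\le\rho.$$

**Lemma 10.** *An $r$-smooth word is a concatenation of at most $4|S|\rho^2$ letters and sandwiches.*

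*Proof.* Cut the word into windows of length $\rho$ and a shorter remainder. By Lemma 1, each window contains two consecutive factors with the same idempotent product $e$. Mark the position between them with the colour $e$. Two marks *match* if they have the same colour $e$ and the factor between them has product $e$. Matching marks determine a sandwich that starts in the first mark's window and ends in the second's.

Start at the first mark. Jump to the last later mark that matches it, or stay in place if there is none. Restart at the next mark, and continue to the end. By construction, no two starting marks match.

Suppose $\rho+1$ starting marks have the same colour $e$. The $\rho$ factors between consecutive ones have products in $eSe$. By Lemma 1, some consecutive ones among these factors have an idempotent product $f=efe$. Both $e$ and $f$ have rank $r$, so $f=e$ by (M1). Two starting marks then match, a contradiction.

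There are thus at most $|S|\rho$ starting marks. Each accounts for at most one sandwich and $2\rho$ other letters. Adding the remainder gives the bound. ∎

**Lemma 11.** *If $\xi$ is $r$-smooth and $t$-feasible, then $\langle\xi\rangle_t\subseteq\langle\pi(\xi)\rangle_{t+2}$.*

*Proof.* By Lemmas 8 and 10, it suffices to prove $\langle\zeta\rangle_t\subseteq\langle e\rangle_{t+1}$ for each factor $\zeta=w_1ww_4$ of $\xi$ that is a sandwich for some $e$. Let $j=j(e)$.

*Claim. If $j\le k$, then $|\zeta|<\lambda$, where $\lambda=(3N_j^2|S|^4)^L$.*

Otherwise, Lemma 1 gives $n=3N_j^2$ consecutive factors of $\zeta$, of total length at most $\lambda$, with the same idempotent product $f$. We have $e\le_Jf$, and both have rank $r$. So they are $J$-equivalent, and $j(f)=j$ by Lemma 5. Let $u$ be a register at which $f$ has the negative loop weight $[j]$.

Consider the graph of these $n$ factors and the $n-1$ columns that separate them. By contraction, the copies of $u$ in any two consecutive such columns are joined by a simple path of weight $[j]$, always in the same direction. Each path has no edge of level below $j$, and has at most $2\lambda d\le N_j^\kappa/2$ edges. By Lemma 7(a), its length is at most $-\beta_j/2$.

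Concatenating these paths gives a walk of length at most $-(n-2)\beta_j/2$, which is less than $-1$ by (3). This is impossible, since $\zeta$ has a solution with values in $[0,1]$. The claim follows.

Now consider a finite entry $e(x,y)$. We find a walk of this weight from $x$ to $y$ in $G(\zeta)$ to which Lemma 7(a) applies. If $x,y$ are on the same side, take a simple path in $G(w_1)$ or in $G(w_4)$.

Otherwise, by symmetry, let $x$ be on the left. Since $e=e^\sharp$, the entry is attained at some register $u$ in Definition 4. By contraction, its three terms are attained by three simple paths:

- a path in $G(w_1w_2)$, from $x$ to the copy of $u$ just after $w_1$;
- a path in $G(\zeta)$ of light weight $F(u)$, from there to the copy of $u$ just before $w_4$;
- a path in $G(w_3w_4)$, from there to $y$.

The first and last paths have at most $4\rho d\le\Lambda_1/2$ edges together. The middle path has no edge of level below $j$. If $j=k+1$, we are done. If $j\le k$, then $\sigma_j=-1$, so level $j$ needs no bound. For each level $l>j$, the claim and (2) bound the number of edges by
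$$4\rho d+2\lambda d\le N_j^\kappa/2\le\Lambda_l/2.$$

In all cases the walk has length at most $\operatorname{val}_{t+1}(e(x,y))$, which proves the inclusion. ∎

**Lemma 12.** *Let $1\le r\le L$ and $0\le t\le4r$. Let $\xi$ be a non-empty $t$-feasible word of boxes from $\mathcal Z$, all of rank at least $r$. Then some box $a\in\mathcal Z$ with the same end states satisfies $\langle\xi\rangle_t\subseteq\langle a\rangle_{t+4(L-r)}$.*

*Proof.* We use descending induction on $r$. For $r=L$ there is no such word. Let $r<L$. Repeatedly remove the shortest non-empty prefix that is not $r$-smooth. This gives
$$\xi=\zeta_1\cdots\zeta_n\,\zeta,$$
where $\zeta$ is $r$-smooth or empty. Each $\zeta_i$ is not $r$-smooth, but becomes $r$-smooth or empty when its last letter is removed. All these factors are $t$-feasible.

Lemma 11, followed by Lemma 8 for the last letter, gives $\langle\zeta_i\rangle_t\subseteq\langle\pi(\zeta_i)\rangle_{t+3}$. In particular $\pi(\zeta_i)\ne\bot$. So $\zeta_i=w'ww''$, where $e=\pi(w)$ is an idempotent box that has rank greater than $r$ or satisfies $e^\sharp\ne e$. In both cases, $e^\sharp$ has rank greater than $r$ by Lemma 4.

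Put $b_i=\pi(w')\,e^\sharp\,\pi(w'')$, where the empty word has the identity as product. Then $b_i$ belongs to $\mathcal Z$, has rank greater than $r$, and is entrywise at least $\pi(\zeta_i)$. Hence $\langle\zeta_i\rangle_t\subseteq\langle b_i\rangle_{t+3}$.

If $n=0$, take $a=\pi(\zeta)$ and use Lemma 11. Otherwise, the induction hypothesis gives a box $b\in\mathcal Z$ with
$$\langle b_1\cdots b_n\rangle_{t+3}\subseteq\langle b\rangle_{t+4(L-r)-1}.$$
Take $a=b\cdot\pi(\zeta)$. Lemma 11 for $\zeta$, if it is non-empty, and Lemma 8 give the result. ∎

*Proof of Proposition 2, completeness.* Let $g_1\cdots g_m$ be a $0$-feasible path from $q_0$ to $q_f$. By Lemma 8, the word $\pi(g_1)\cdots\pi(g_m)$ is $1$-feasible. Lemma 12, with $r=t=1$, gives a feasible box $a\in\mathcal Z$ from $q_0$ to $q_f$. By Lemma 8, it is a witness. ∎

This completes the proofs of Proposition 1 and of Theorems 1 and 2.

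## 7 Beyond decision problems

### 7.1 Trade-offs between parameters

In Example 1, $p$ must grow linearly with $1/q$. In general, such a dependence can be neither logarithmic nor exponential.

Take an L/U-PTA, a property $\varphi$, and a limit with two levels: a tightening one of magnitude $n$, and a relaxing one of magnitude $n'$. Let $g(n)$ be the least $n'\ge1$ for which $\varphi$ holds, or $\infty$ if there is none.

**Corollary 1.** *For some $K$ polynomial in the size of the input, exactly one of the following holds, and one can decide which in polynomial space.*

1. *$g(n)=\infty$ for all $n\ge2^K$.*
2. *$g(n)\le2^K$ for all $n$.*
3. *$n^{1/K}<g(n)\le n^K$ for all $n\ge2^{K^2}$.*

*Proof.* Apply Theorem 1 to both orders of the two levels, with a common $K$. If the order $(n,n')$ gives false, monotonicity yields case 1. Otherwise $g(n)\le n^K$ for $n\ge2^K$. If the order $(n',n)$ gives true, then $n'=2^K$ works for all large $n$, hence for all $n$. This is case 2. If it gives false, then $n'=\lfloor n^{1/K}\rfloor$ fails for $n\ge2^{K^2}$, which yields case 3. ∎

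Case 3 is exactly the situation in which no fixed constant can replace the relaxing parameters near the limit of the tightening ones.

### 7.2 Synthesis under quantifiers

Exact synthesis is known for integer parameters that are all upper-bound or all lower-bound [BlT09]. It survives the addition of quantified rational parameters of both kinds.

**Corollary 2.** *In an L/U-PTA, let some parameters be free and range over $\mathbb N$. Suppose they are all upper-bound or all lower-bound, and quantify the other parameters as in Theorem 2. The set of values of the free parameters that satisfy the formula is computable, as a Boolean combination of constraints $p\ge n$.*

*Proof.* This set or its complement is an upward-closed subset $U$ of some $\mathbb N^m$. By [VJ85], the finitely many minimal elements of $U$ are computable provided one can decide, for each $b\in(\mathbb N\cup\{\infty\})^m$, whether $U$ contains a vector at most $b$. This question, or its negation, is an instance of Theorem 2. ∎

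**Remark.** The last condition of Definition 1 cannot be dropped. Take a PTA with one integer parameter, and split this parameter into a lower-bound and an upper-bound copy. Put both copies on one level, with $f_p(n)=n$. A computable threshold as in Theorem 1 would reduce reachability emptiness to finitely many TAs. But this problem is undecidable [BBLS15].

## 8 Conclusion and perspectives

### 8.1 Conclusion

In L/U-PTAs, unbounded parameters and parameters that approach given rationals can be extrapolated together, once their speeds are ordered. For reachability and Büchi acceptance, the limit behaviour is captured by a finite set of boxes that can be explored in polynomial space. Arbitrary quantification over parameter intervals therefore has the same complexity as the verification of non-parametric TAs.

### 8.2 Future works

Our results concern limits that are given in the input. They do not compute the whole set of rational solutions, and they do not make the usual zone exploration terminate. We have not implemented the abstraction, and our exponent $K$ is far too large for direct use. A natural next step is to apply stabilization on the fly, to the loops found while exploring a parametric zone graph. It also remains to find the best order of growth of $K$, and to see whether Theorem 1 extends to timed games with monotone parameters.
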